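\documentclass[aps,pre,onecolumn,notitlepage,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{Weighted Kolmogorov-Smirnov test:\\ How much can any other test gain?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chicheportiche and Bouchaud found that a correct model passes the variance-weighted Kolmogorov-Smirnov (KS) test of threshold $k$ with a probability of order $N^{-\theta_0(k)}$. We prove an entropy inequality, valid for every test and every sample size $N$, that limits the sensitivity of a test summed over all quantiles. We apply it to the weighted Kolmogorov distance, cut off at polylogarithmic ranks. Against alternatives with monotone likelihood ratio it gives the exact optimal exponent, which is attained by a randomized test with soft, hyperbolic-cosine walls. At the sensitivity that the KS test has at the median, this exponent is strictly smaller than $\theta_0(k)$. At fixed level and power, and against all alternatives, no test improves on the detectable distance of the weighted KS test by more than $(1+2\gamma+o(1))/k^*$, where $k^*\sim\sqrt{2\ln\ln N}$ is the critical value and $\gamma$ is Euler's constant.
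\end{abstract}

\maketitle

\section{Introduction and motivation}

A goodness-of-fit (GoF) test that is to be trusted in the tails must watch many quantiles at once. The natural way to do so is to divide the Kolmogorov-Smirnov (KS) statistic by its local standard deviation \cite{AD,EJ}. Chicheportiche and Bouchaud \cite{CB} mapped this test onto an Ornstein-Uhlenbeck (OU) particle between absorbing walls at $\pm k$. In the Gaussian approximation, they found that a correct model passes with probability
\begin{equation}\label{eq:CB}
S\approx\widetilde A(k)\,N^{-\theta_0(k)} .
\end{equation}
Here $\theta_0(k)$ is the ground-state energy of the confined particle, an exponent that goes back to Breiman \cite{Breiman}. They closed by asking about other weights. We ask what can be gained by any other test, whether or not it is of KS type.

Most known optimality results in this area concern the leading order. This is so for sparse mixtures \cite{DJ,DW}, for scans and averaged likelihood ratios \cite{Walther}, for change points \cite{VFLR}, and for sequential confidence bands \cite{CHR}. Limiting power curves, which locate a detection threshold to within $o(1)$ standard deviations, are known in Gaussian models \cite{IS,SAC}. Burnaev and Golubev \cite{BG} compared the Bayes and maximum tests more finely for independent Gaussian channels. Janssen \cite{Janssen} showed that a test has only a finite amount of power to share among orthogonal directions. We know of no lower bound that reaches the precision of Eq.~(\ref{eq:CB}). That requires the exact exponent at fixed $k$, and the scale $1/k$ when $k$ is large.

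Our results are the following. The last two are asymptotic, and use the weighted distance on the quantiles $[a,1-a]$ with $a=(\ln N)^{15}/N$.

(i) For every $N$ and every test, $\ln(1/S)$ is at least the integral over the quantiles of an explicit local cost of sensitivity (Theorem~\ref{th:budget}).

(ii) Fix $\rho>0$ and $\e^{-\rho^2/2}<r<1$. Require that every monotone likelihood ratio alternative at distance $\rho$ or more should pass at most $r$ times as often as the true model. The largest possible $S$ is then $N^{-\Theta(\rho,r)+o(1)}$, where $\Theta$ solves a Schr\"odinger problem with a $\cosh$ potential (Theorem~\ref{th:exponent}). Hard walls are strictly worse. Their exponent is too large by a factor that tends to $\pi^2/3-2$ for a narrow cage with $\rho$ fixed, and to $\e^{2\gamma-1/2}$ for a wide cage with $\rho-k$ bounded (Theorem~\ref{th:compare}).

(iii) At fixed level and power, and against all alternatives, the most that any test can gain amounts to replacing $N$ by $N^{c+o(1)}$ in the critical value of Ref.~\cite{CB}, with $c=\e^{-1-2\gamma}\approx0.116$ (Theorem~\ref{th:level}).

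\section{Sensitivity of a test and its cost}

We apply the hypothesized continuous distribution function to the $N$ independent observations. They then have a distribution function $G$ on $[0,1]$, and the null hypothesis is $G(u)=u$. Probabilities without a subscript refer to the null. Let $n_u$ be the number of observations in $[0,u]$, and put
\[
s_u=\sqrt{Nu(1-u)},\qquad X(u)=\frac{n_u-Nu}{s_u},\qquad h_G(u)=\frac{N\,[G(u)-u]}{s_u}.
\]
As in Ref.~\cite{CB}, we measure quantiles by a time $\tau$ with $d\tau=du/[2u(1-u)]$. A \emph{test} is any measurable function $f$ of the sample with values in $[0,1]$, the probability that the model is allowed to pass. We write $S=\E f$, so the level is $1-S$.

\subsection*{Tent alternatives}

For $0<\rho<s_u$, let $G^\pm_{u,\rho}$ be the distribution function that is linear on $[0,u]$ and on $[u,1]$ and has $h_G(u)=\pm\rho$. It describes a tail of the right shape but the wrong mass. For this \emph{tent}, $h_G(u')=\pm\rho\,\e^{-|\tau(u')-\tau(u)|}$. Its likelihood ratio depends on the sample only through $n=n_u$:
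\[
L^\pm(n)=\Big(1\pm\frac{\rho(1-u)}{s_u}\Big)^{n}\Big(1\mp\frac{\rho u}{s_u}\Big)^{N-n}.
\]
For a test with $S>0$, define $\psi_u\ge0$ by $\psi_u(n)^2=\E[f\mid n_u=n]/S$. Then
\begin{equation}\label{eq:constraints}
\E\,\psi_u(n_u)^2=1,\qquad \E\big[\psi_u(n_u)^2L^\pm(n_u)\big]=\E_{G^\pm_{u,\rho}}f\,/\,S .
\end{equation}
To be sensitive at $u$, a test must therefore have a nonconstant $\psi_u$. The cost of this is measured by the Dirichlet form of the Ehrenfest urn,
\[
\D_u(\phi,\chi)=\E\big[u(N-n_u)\,\nabla\phi(n_u)\,\nabla\chi(n_u)\big],\qquad \nabla\phi(n)=\phi(n+1)-\phi(n).
\]
We write $\D_u(\phi)=\D_u(\phi,\phi)$ and set
\[
\Theta_{N,u}(\rho,r)=\inf\big\{\D_u(\psi):\ \E\psi^2=1,\ \E[\psi^2L^+]\le r,\ \E[\psi^2L^-]\le r\big\},
\]
with $\inf\emptyset=\infty$.

\subsection*{An inequality valid for every sample size}

\begin{theorem}\label{th:budget}
For every $N\ge1$ and every test with $S>0$,
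\begin{equation}\label{eq:budget}
\boxed{\ \int_0^1\D_u(\psi_u)\,\frac{du}{2u(1-u)}\ \le\ \ln\frac1S\ }
\end{equation}
In particular, let $A\subset(0,1)$ and $0<\rho(u)<s_u$ be measurable. If both tents $G^\pm_{u,\rho(u)}$ pass with probability at most $rS$ for each $u\in A$, then
\begin{equation}\label{eq:finite}
S\le\exp\Big(-\int_A\Theta_{N,u}(\rho(u),r)\,d\tau\Big).
\end{equation}
\end{theorem}

The integrand in Eq.~(\ref{eq:budget}) is a Donsker-Varadhan cost \cite{DV}. The proof adapts to the counting process the $L^2$ bound on Feynman-Kac semigroups used by Wu \cite{Wu}.

\begin{proof}
By Fatou's lemma we may replace $f$ by $(f+\epsilon)/(1+\epsilon)$. Then $\psi_u(n)$ is positive and continuous in $u\in(0,1)$. Define the function $v_u$ on $\{0,\dots,N\}$ by requiring $\E[v_u\chi]=\D_u(\psi_u,\chi/\psi_u)$ for all $\chi$. For any $\phi$ and any positive $\psi$,
\[
(\nabla\phi)^2-\nabla\psi\,\nabla(\phi^2/\psi)=\psi(n)\psi(n+1)\,[\nabla(\phi/\psi)]^2\ge0 .
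\]
Hence $\E[v_u\phi^2]\le\D_u(\phi)$, with equality for $\phi=\psi_u$.

Fix $0<u_0<u_1<1$, and let
\[
w_u(n)=\E\Big[\exp\int_u^{u_1}v_t(n_t)\,d\tau(t)\ \Big|\ n_u=n\Big].
\]
The process $n_u$ is Markov. It jumps up by one at rate $(N-n)/(1-u)$ per unit of $u$, that is, at rate $2u(N-n)$ per unit of $\tau$. The backward equation reads $\partial_\tau w=-2u(N-n)\nabla w-v_uw$. Since $\nabla(w^2)=2w\nabla w+(\nabla w)^2$, we get
\[
\frac{d}{d\tau}\,\E\big[w_u(n_u)^2\big]=2\D_u(w_u)-2\E[v_uw_u^2]\ge0 .
\]
As $w_{u_1}=1$, it follows that $\E w_{u_0}\le(\E w_{u_0}^2)^{1/2}\le1$.

Under the probability $f\,d\P/S$, the variable $n_u$ has density $\psi_u^2$ with respect to its null law. Using $f\le1$ and then Jensen's inequality,
\[
1\ge\E\Big[f\exp\int_{u_0}^{u_1}v_u(n_u)\,d\tau\Big]\ge S\exp\int_{u_0}^{u_1}\E[v_u\psi_u^2]\,d\tau=S\exp\int_{u_0}^{u_1}\D_u(\psi_u)\,d\tau .
\]
Letting $u_0\to0$ and $u_1\to1$ proves Eq.~(\ref{eq:budget}). Equation~(\ref{eq:finite}) then follows from Eq.~(\ref{eq:constraints}).
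\end{proof}

\section{The optimal test: Exponent of the pass probability}

From now on $N\to\infty$, and
\[
a=\frac{(\ln N)^{15}}{N},\qquad T=\ln\frac{1-a}{a}\sim\ln N,\qquad d(G)=\sup_{a\le u\le1-a}|h_G(u)| .
\]
We fix the origin of time so that $[a,1-a]$ becomes $[0,T]$, and regard $X$ and $h_G$ as functions of either variable. Reference~\cite{CB} takes $a=1/N$. Our larger cutoff, which we have not optimized, keeps the constructions in the Gaussian regime. The impossibility results hold a fortiori for $a=1/N$, since that choice enlarges the set of alternatives.

Call a test \emph{$(\rho,r)$-sensitive} if $\E_Gf\le rS$ for every $G$ with a monotone density and $d(G)\ge\rho$. In terms of the original data, these are the alternatives with monotone likelihood ratio. They include the tents. A pass is then evidence of strength at least $1/r$ for the model against each such alternative. Let $S^*(N;\rho,r)$ be the supremum of $S$ over all $(\rho,r)$-sensitive tests.

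\subsection*{An Ornstein-Uhlenbeck process with soft walls}

Let $p$ and $\Phi$ be the standard normal density and distribution function, and write $\langle\phi\rangle=\int\phi\,p\,dz$. Define
\begin{equation}\label{eq:Theta}
V(z)=\e^{-\rho^2/2}\cosh\rho z,\qquad
\Theta(\rho,r)=\inf\big\{\langle\psi'^2\rangle:\ \langle\psi^2\rangle=1,\ \langle V\psi^2\rangle\le r\big\}.
\end{equation}
For $\mu>0$, the operator $H_\mu=-\partial_z^2+z\partial_z+\mu V$ on $L^2(p\,dz)$ is unitarily equivalent to
\[
-\partial_z^2+\tfrac14z^2-\tfrac12+\mu\,\e^{-\rho^2/2}\cosh\rho z .
\]
This is the oscillator of Ref.~\cite{CB} with its hard walls replaced by exponential ones. It has discrete spectrum and a simple lowest eigenvalue $\lambda(\mu)$, whose normalized eigenfunction $\psi_\mu$ is even and positive. By analytic perturbation theory, $\lambda'(\mu)=\langle V\psi_\mu^2\rangle$ is continuous.

The trial function $1$ gives $\lambda(\mu)\le\mu$. So as $\mu\to0$ we have $\psi_\mu\to1$ in $L^2$, and Fatou's lemma gives $\lambda'(\mu)\to1$. As $\mu\to\infty$, trial functions concentrated near the origin give $\lambda'(\mu)\le\lambda(\mu)/\mu\to\e^{-\rho^2/2}$. Thus for each $r\in(\e^{-\rho^2/2},1)$ there is a $\mu$ with $\lambda'(\mu)=r$.

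Any $\psi$ admissible in Eq.~(\ref{eq:Theta}) satisfies $\langle\psi'^2\rangle\ge\lambda(\nu)-\nu r$ for all $\nu>0$. At $\nu=\mu$, equality holds exactly for $\psi=\pm\psi_\mu$. Hence
\begin{equation}\label{eq:Legendre}
\Theta(\rho,r)=\lambda(\mu)-\mu r=\max_{\nu>0}\,[\lambda(\nu)-\nu r],
\end{equation}
and the minimizer in Eq.~(\ref{eq:Theta}) vanishes nowhere. In particular $\Theta$ is convex in $r$, and so locally Lipschitz on $(\e^{-\rho^2/2},1)$.

\begin{theorem}\label{th:exponent}
For fixed $\rho>0$ and $\e^{-\rho^2/2}<r<1$,
\begin{equation}\label{eq:main}
\boxed{\ S^*(N;\rho,r)=N^{-\Theta(\rho,r)+o(1)}\ }
\end{equation}
\end{theorem}

The next two subsections prove the two halves of this statement.

\subsection*{No test does better}

\begin{lemma}\label{lem:continuum}
Fix $\rho_0>0$. For all large $N$, all $u\in[a,1-a]$, $\rho_0\le\rho\le T^{1/4}$ and $r\le1$,
\[
\Theta_{N,u}(\rho,r)\ge\min\big\{T,\ \Theta(\rho,r+T^{-3})-T^{-3}\big\}.
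\]
\end{lemma}

\begin{proof}
Put $z=(n-Nu)/s_u$, and note that $s_u\ge T^7$. By Stirling's formula and Taylor expansion, the approximations
\[
\P(n_u=n)\approx p(z)/s_u,\qquad u(N-n)\approx s_u^2,\qquad L^\pm(n)\approx\e^{\pm\rho z-\rho^2/2}
\]
hold with relative error $O(T^{-5})$ for $|z|\le2\sqrt T$. Over one lattice step, the right-hand sides change by a relative amount $O(T^{-5})$ as well.

Let $\psi$ be admissible for $\Theta_{N,u}$, with $\D_u(\psi)\le T$. Since $L^+$ increases and $L^-$ decreases, the constraints give
\[
\E\big[\psi^2;\ |z|>\sqrt T-1\big]\le\e^{-\rho_0\sqrt T/2}.
\]
Multiply $\psi$ by the cutoff $\min\{1,(\sqrt T+1-|z|)_+\}$, whose increments are at most $1/s_u$. This lowers $\E\psi^2$, and raises $\D_u(\psi)$, by at most $O(T^{-5})$.

Let $\phi(z)$ be the linear interpolation of the result. Over a lattice step with end values $b$ and $b'$, the mean of $\phi^2$ is $(b^2+b'^2)/2-(b-b')^2/6$, and $\phi'^2=s_u^2(b-b')^2$. Summing over the steps gives
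\[
\langle\phi^2\rangle=1+O(T^{-5}),\qquad \langle V\phi^2\rangle\le r+O(T^{-5}),\qquad \langle\phi'^2\rangle\le\D_u(\psi)+O(T^{-4}).
\]
After normalization, $\phi$ is admissible for $\Theta(\rho,r+T^{-3})$.
\end{proof}

Equation~(\ref{eq:finite}), Lemma~\ref{lem:continuum} and the Lipschitz property give $S^*\le(1+o(1))\,\e^{-T\Theta(\rho,r)}$. This is the upper bound in Eq.~(\ref{eq:main}). It uses only the tents, so it also applies to tests that must be sensitive to all alternatives.

\subsection*{A test that attains the exponent}

Let $Z$ be the stationary OU process with covariance $\e^{-|\tau-\tau'|}$. Equivalently, $Z=y(u)/\sqrt{u(1-u)}$ for a Brownian bridge $y$. Put $\ell=\frac12\ln\ln N$ and $T'=T+2\ell$. In this subsection $\|\cdot\|$ is the supremum norm on the slightly enlarged time interval $[-\ell,T+\ell]$.

Fix $r'\in(\e^{-\rho^2/2},r)$ and $\delta>0$, and choose $\mu$ with $\lambda'(\mu)=r'$. Define
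\[
B(X)=\int_{-\ell}^{T+\ell}V(X(\tau))\,d\tau,\qquad g(X)=\exp\big(-\mu\,[B(X)-(r'-\delta)T']\big).
\]
The test is
\begin{equation}\label{eq:test}
f=\min\{1,g(X)\}\ \mathbf 1_{\{\|X\|\le T\}} .
\end{equation}
The statistic $B$ is an integrated likelihood ratio, of the kind studied in Refs.~\cite{Walther,BG}. The weight $g$ is the usual exponential tilt for conditioning on a time average \cite{CT}.

Two lemmas are needed. The first passes to the Gaussian model, with errors smaller than any power of $N$.

\begin{lemma}\label{lem:coupling}
There is a $c>0$ such that the following holds for all large $N$ and every $G$. If $\|h_G\|>3T$, then $\P_G(\|X\|\le T)\le\e^{-cT^2}$. Otherwise the sample can be coupled with $Z$ so that
\[
\P_G\big(\|X-h_G-Z\|>T^{-2}\big)\le\e^{-cT^2}.
\]
The same is true with the supremum norm on $[0,T]$.
\end{lemma}

\begin{proof}
On either interval $s_u\ge T^7/2$. The first claim is Bernstein's inequality at a point where $|h_G|>3T$, since $n_u$ has variance at most $s_u^2+s_u|h_G(u)|$.

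For the second, write $n_u=m(G(u))$, where $m$ is the counting function of a uniform sample. The Koml\'os-Major-Tusn\'ady theorem \cite{KMT} provides a bridge $y$ with
\[
\P\Big(\sup_v\big|m(v)-Nv-\sqrt N\,y(v)\big|>C\ln N+x\Big)\le C\e^{-cx}\qquad(x>0).
\]
Taking $x=T^2$ leaves an error $O(T^{-5})$ after division by $s_u$.

It remains to replace $y(G(u))$ by $y(u)$. We have $|G(u)-u|\le\eta\,u(1-u)$ with $\eta=6T^{-6}$. Cut the time interval into $O(T/\eta)$ pieces of length at most $\eta$. On each piece, $u$ and $G(u)$ stay in an interval of length $O(\eta\,u(1-u))$. By the reflection principle, $y$ oscillates there by more than $\frac12T^{-2}\sqrt{u(1-u)}$ with probability at most $C\e^{-cT^{-4}/\eta}$. A union bound concludes the proof.
\end{proof}

The second lemma shows that tents are the hardest monotone alternatives.

\begin{lemma}\label{lem:Ising}
Let $G$ have a monotone density and let $|h_G(\tau_0)|\ge\rho$ for some $\tau_0\in[0,T]$. With $h_0(\tau)=\rho\,\e^{-|\tau-\tau_0|}$, we have $\E g(Z+h_G)\le\E g(Z+h_0)$.
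\end{lemma}

\begin{proof}
Since $g$ is even and $Z$ is symmetric, we may change the sign of $h_G$ and assume that $G(u)-u$ is concave. It then lies above the tent, so $h_G\ge h_0$. For $t\in[0,1]$ put $h_t=h_0+t(h_G-h_0)$. The function $\sqrt{u(1-u)}\,h_t(u)$ is concave and vanishes at $0$ and $1$.

Take a grid $0=u_0<u_1<\dots<u_{j+1}=1$ whose interior points lie in the enlarged interval. The variables $x_i=\sqrt{u_i(1-u_i)}\,(Z+h_t)(u_i)$, $1\le i\le j$, have a joint density proportional to
\[
\exp\Big(-\frac12\sum_{i=0}^{j}\frac{(x_{i+1}-x_i)^2}{u_{i+1}-u_i}+\sum_{i=1}^jb_ix_i\Big),\qquad x_0=x_{j+1}=0 .
\]
Here $b_i$ is the drop at $u_i$ in the slope of the interpolated mean, so $b_i\ge0$ by concavity. Given the moduli $|x_i|$, the signs thus form a ferromagnetic Ising chain in a nonnegative field. Griffiths' first inequality \cite{Griffiths} says that each sign then has a nonnegative mean.

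Let $g_j$ be $g$ with the integral replaced by a Riemann sum on this grid, with weights $\Delta\tau_i$. It depends only on the moduli, and $V'(z)$ is odd and has the sign of $z$. Therefore
\[
\frac d{dt}\E g_j(Z+h_t)=-\mu\sum_i\Delta\tau_i\,(h_G-h_0)(u_i)\ \E\big[V'\big((Z+h_t)(u_i)\big)\,g_j(Z+h_t)\big]\le0 .
\]
Integrate over $t$, refine the grid, and use bounded convergence.
\end{proof}

We now analyze the test (\ref{eq:test}), first in the Gaussian model. The Feynman-Kac formula and Eq.~(\ref{eq:Legendre}) give
\[
S_0:=\E g(Z)=\e^{\mu(r'-\delta)T'}\big\langle\e^{-T'H_\mu}1\big\rangle\sim\langle\psi_\mu\rangle^2\,\e^{-[\Theta(\rho,r')+\mu\delta]T'} .
\]
In the same way, $\E g(Z)^{1+t}$ decays in $T'$ at the rate
\[
\lambda((1+t)\mu)-(1+t)\mu(r'-\delta)=\Theta(\rho,r')+\mu\delta+t\mu\delta+o(t).
\]
For a small fixed $t>0$ this yields $\E[g;\,g>1]\le\E g^{1+t}=o(S_0)$. Hence $\E\min\{1,g(Z)\}\sim S_0$.

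By the Cameron-Martin formula, the law of $Z+h_0$ has density $\e^{\rho Z(\tau_0)-\rho^2/2}$ with respect to that of $Z$. Symmetrizing,
\[
\E g(Z+h_0)=\E\big[g(Z)\,V(Z(\tau_0))\big]=\e^{\mu(r'-\delta)T'}\big\langle V\,(\e^{-t_1H_\mu}1)\,(\e^{-t_2H_\mu}1)\big\rangle ,
\]
where $t_1+t_2=T'$ and $t_1,t_2\ge\ell\to\infty$. By the spectral theorem, $\e^{-t[H_\mu-\lambda(\mu)]}1\to\langle\psi_\mu\rangle\psi_\mu$ in the form norm of $H_\mu$. The square of that norm dominates $\mu\langle V\phi^2\rangle$. Since $\langle V\psi_\mu^2\rangle=r'$, we obtain $\E g(Z+h_0)\sim r'S_0$, uniformly in $\tau_0\in[0,T]$.

Now return to the sample. If $\|X-h_G-Z\|\le T^{-2}$, then $\ln B(X)$ and $\ln B(Z+h_G)$ differ by at most $\rho T^{-2}$. When $B(Z+h_G)\le T^{3/2}$, the two values of $g$ agree up to a factor $1+O(T^{-1/2})$. Otherwise both are at most $\e^{-cT^{3/2}}=o(S_0)$. Also $\P(\|X\|>T)\le\e^{-cT^2}$ for some $c>0$, by Lemma~\ref{lem:coupling} and the Gaussian tail of $\|Z\|$. Lemmas~\ref{lem:coupling} and~\ref{lem:Ising} therefore give
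\[
\E f\sim S_0,\qquad \E_Gf\le(r'+o(1))\,S_0,
\]
uniformly over all $G$ with monotone density and $d(G)\ge\rho$. As $r'<r$, the test is $(\rho,r)$-sensitive for large $N$. Letting $\delta\to0$ and then $r'\to r$ completes the proof of Theorem~\ref{th:exponent}.\qed

\subsection*{Hard walls against soft walls}

From here on $\|\cdot\|$ is the supremum norm on $[0,T]$. The weighted KS test passes when $\|X\|\le k$. Let $\widehat\varphi_0$ be the normalized ground state of $-\partial_z^2+\frac14z^2-\frac12$ on $[-k,k]$ with Dirichlet conditions. Its eigenvalue is $\theta_0(k)$. Put
\[
r_k=\int_{-k}^kV(z)\,\widehat\varphi_0(z)^2\,dz .
\]

\begin{theorem}\label{th:compare}
For fixed $k,\rho>0$, the weighted KS test has $S=N^{-\theta_0(k)+o(1)}$, and the tents $G^\pm_{1/2,\rho}$ pass it with probability $(r_k+o(1))S$. One has $\e^{-\rho^2/2}<r_k<1$ and
\[
\Theta(\rho,r_k)<\theta_0(k).
\]
Moreover,
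\[
\frac{\theta_0(k)}{\Theta(\rho,r_k)}\longrightarrow
\begin{cases}\pi^2/3-2\approx1.29,&k\to0,\ \rho\text{ fixed},\\[2pt]
\e^{2\gamma-1/2}\approx1.92,&k\to\infty,\ \rho-k\text{ bounded}.\end{cases}
\]
\end{theorem}

By Theorem~\ref{th:exponent} and the continuity of $\Theta$, soft walls thus improve on the KS test in two respects at once. They achieve a smaller ratio $r$ against monotone alternatives, and they pass the true model more often by a power of $N$.

\begin{proof}
Let $h_0$ be the tent at $\tau_0=T/2$. The spectral expansion of Ref.~\cite{CB} and the Cameron-Martin formula give
\[
\P(\|Z\|\le k)\sim\widetilde A(k)\,\e^{-\theta_0(k)T},\qquad \P(\|Z\pm h_0\|\le k)\sim r_k\,\widetilde A(k)\,\e^{-\theta_0(k)T},
\]
locally uniformly in $k$. All three functions of $k$ are smooth, so changing $k$ by $T^{-2}$ does not affect these equivalents. Lemma~\ref{lem:coupling} transfers them to the sample.

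The function $\psi=\widehat\varphi_0/\sqrt p$, extended by zero, satisfies $(p\psi')'=-\theta_0p\psi$ on $(-k,k)$. It therefore decreases in $|z|$, while $V$ increases. Hence $\min V<r_k<\langle V\rangle\langle\psi^2\rangle=1$. This $\psi$ is admissible for $\Theta(\rho,r_k)$ and has $\langle\psi'^2\rangle=\theta_0(k)$. It is not the minimizer, because it vanishes outside the cage. This proves the strict inequality.

\medskip\noindent$\boxed{k\to0}$\quad
The rescaled ground state tends to a cosine. So $\theta_0\sim\pi^2/(4k^2)$, and $\widehat\varphi_0^2$ has variance $v\sim k^2(1/3-2/\pi^2)$. Consequently $r_k\e^{\rho^2/2}=1+(1+o(1))\rho^2v/2$. Since $\cosh x\ge1+x^2/2$, any admissible $\psi$ has $\langle z^2\psi^2\rangle\le(1+o(1))v$. With $\phi=\psi\sqrt p$, Heisenberg's inequality gives
\[
\langle\psi'^2\rangle=\int\phi'^2\,dz+\tfrac14\langle z^2\psi^2\rangle-\tfrac12\ge\frac{1+o(1)}{4v}.
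\]
A Gaussian $\phi$ attains this bound. The ratio thus tends to $\lim\pi^2v/k^2=\pi^2/3-2$.

\medskip\noindent$\boxed{k\to\infty}$\quad
We first prove that, uniformly for $r$ in compact subsets of $(0,1)$,
\begin{equation}\label{eq:wide}
\Theta(\rho,r)\sim\e^{-1-2\gamma}\cdot2k\,p(k),\qquad k=\rho+\Phi^{-1}(r)\to\infty .
\end{equation}

\emph{Zooming in on the wall.} Use the variable $x=k(z-k)$. For an even $\psi\ge0$ with $\langle\psi^2\rangle=1$, and for bounded $\rho-k$,
\begin{align}
\langle\psi'^2\rangle&=2kp(k)\int_{-k^2}^\infty(\partial_x\psi)^2\,\e^{-x-x^2/(2k^2)}\,dx,\label{eq:zoom1}\\
\langle V\psi^2\rangle-\Phi(k-\rho)&=\frac{p(k-\rho)}k\int_{-k^2}^\infty(\psi^2-\mathbf 1_{x<0})\,\omega(x)\,dx+O(\e^{-\rho^2/2}).\label{eq:zoom2}
\end{align}
Here $\omega(x)=p(k-\rho+x/k)/p(k-\rho)$ is bounded and tends to $1$ locally uniformly. The limiting functionals are
\[
J(\psi)=\int_{\mathbb R}(\partial_x\psi)^2\,\e^{-x}dx,\qquad W(\psi)=\int_{\mathbb R}(\psi^2-\mathbf 1_{x<0})\,dx .
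\]

Suppose that $\langle\psi'^2\rangle\le Ckp(k)$. The Gaussian Poincar\'e inequality and the Sobolev inequality on $[0,1]$ give $\psi|_{z=0}=1+O(\sqrt{kp(k)})$. For $0\le z\le k$, the Cauchy-Schwarz inequality gives
\[
|\psi(z)-\psi(0)|^2\le Ckp(k)\int_0^z\frac{dt}{p(t)}\le\frac{C'k}{1+z}\,\e^{-(k^2-z^2)/2}\le C'(2+|x|)\,\e^{-|x|/2}.
\]
Thus $|\psi-1|\le C''\e^{-|x|/8}$ for $-k^2\le x\le0$.

By Eq.~(\ref{eq:zoom1}), such functions have a subsequence that converges locally uniformly in $x$. Its limit $\psi_\infty$ obeys the same exponential bound, and $J(\psi_\infty)\le\liminf\langle\psi'^2\rangle/(2kp(k))$. If the functions are admissible for $\Theta(\rho,r)$, then Eq.~(\ref{eq:zoom2}) gives $W(\psi_\infty)\le0$. We use here dominated convergence on $x<0$ and Fatou's lemma on $x>0$.

\emph{Solving the limit problem.} In this paragraph primes denote $x$-derivatives. With $\xi=2\e^{x/2}$ and $K_0,K_1$ the modified Bessel functions, $\psi_*=\xi K_1(\xi)$ solves $(\e^{-x}\psi_*')'=\psi_*$. Hence
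\[
q=-\e^{-x}\frac{\psi_*'}{\psi_*}=\frac{2K_0(\xi)}{\xi K_1(\xi)}
\]
satisfies $q'=\e^xq^2-1$. Also $q\to0$ at $+\infty$, and $q=-x-2\gamma+o(1)$ at $-\infty$. For any $\psi$,
\[
\e^{-x}\psi'^2+\psi^2=\e^{-x}(\psi'+\e^xq\psi)^2-(q\psi^2)' .
\]
Let $\psi$ tend to $1$ exponentially fast at $-\infty$ and have finite $J$ and $W$. Integrate this identity over $[-R,\infty)$, subtract $R$, and let $R\to\infty$. The result is $J+W\ge-2\gamma$, with equality for $\psi_*$. A translation by $t$ turns $(J,W)$ into $(\e^{-t}J,W+t)$. Optimizing over $t$ gives
\[
J\,\e^{W}\ge\e^{-1-2\gamma},
\]
with equality for the translates of $\psi_*$.

Applied to limits of the minimizers $\psi_\mu$, this proves the lower bound in Eq.~(\ref{eq:wide}). For the upper bound, translate $\psi_*$ so that $W$ is slightly negative. Modify it to equal $1$ near $-\infty$ and $0$ near $+\infty$, which changes $J$ and $W$ arbitrarily little. Evaluate it at $x=k(|z|-k)$ and normalize, which costs a factor $1+o(1/k)$. By Eqs.~(\ref{eq:zoom1}) and (\ref{eq:zoom2}), the result is admissible for large $k$ and has the required energy.

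\emph{The hard wall.} The trial function $(1-\e^x)_+$ shows that $\theta_0(k)\le(1+o(1))\,2kp(k)$. Any limit of the ground states therefore has $J\le1$, equals $1$ at $x=-\infty$, and vanishes for $x\ge0$. By Cauchy-Schwarz, such a function has $J\ge1$, with equality only for $(1-\e^x)_+$. We recover $\theta_0(k)\sim2kp(k)$, as in Ref.~\cite{CB}, and find $W=-3/2$. Equation~(\ref{eq:zoom2}) then gives
\[
r_k=\Phi\Big(k-\rho-\frac{3/2+o(1)}k\Big).
\]
Inserting this in Eq.~(\ref{eq:wide}) yields $\Theta(\rho,r_k)\sim\e^{3/2-1-2\gamma}\,\theta_0(k)$.
\end{proof}

\section{Testing at a fixed level and conclusion}

With $k$ fixed, a correct model rarely passes. In practice one fixes instead a level $\alpha$ and a desired power $\beta$, with $0<\alpha<\beta<1$. Following Ref.~\cite{CB}, define the critical value $k^*$ by
\[
\theta_0(k^*)\ln N=\ln\frac1{1-\alpha},
\]
and put $\zeta=\Phi^{-1}\big((\beta-\alpha)/(1-\alpha)\big)$. Let $\rho^*_N$ be the infimum of those $\rho$ for which some test of level at most $\alpha$ has power at least $\beta$ against \emph{every} $G$ with $d(G)\ge\rho$. No monotonicity is assumed here.

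\begin{theorem}\label{th:level}
(a) Let $A_N\subset[a,1-a]$ and $\rho_N:A_N\to(0,T^{1/4}]$ be measurable, with $\inf\rho_N\to\infty$. Suppose that a test of level at most $\alpha$ has power at least $\beta$ against both tents $G^\pm_{u,\rho_N(u)}$ for each $u\in A_N$. Then
\begin{equation}\label{eq:profile}
\int_{A_N}\theta_0\big(\rho_N(u)-\zeta\big)\,d\tau\le\big(\e^{1+2\gamma}+o(1)\big)\ln\frac1{1-\alpha}.
\end{equation}
(b) We have
\begin{equation}\label{eq:final}
\boxed{\ k^*+\zeta-\frac{1+2\gamma+o(1)}{k^*}\ \le\ \rho_N^*\ \le\ k^*+\zeta+\frac{o(1)}{k^*}\ }
\end{equation}
and the upper bound is achieved by the weighted KS test on $[a,1-a]$.
\end{theorem}

\begin{proof}
(a) We have $S\ge1-\alpha$, and each tent passes with probability at most $rS$, where $r=(1-\beta)/(1-\alpha)=\Phi(-\zeta)$. Combine Eq.~(\ref{eq:finite}), Lemma~\ref{lem:continuum} and Eq.~(\ref{eq:wide}). Replacing $r$ by $r+T^{-3}$ moves $k=\rho_N-\zeta$ by $O(T^{-3})$, which changes $kp(k)$ by a factor $1+o(1)$. The additive error $T^{-3}$ integrates to $o(1)$.

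(b) For fixed $t$, we have $\theta_0(k^*-t/k^*)\sim\e^t\,\theta_0(k^*)$. So the constant profile $\rho_N=k^*+\zeta-t/k^*$ on $[a,1-a]$ violates Eq.~(\ref{eq:profile}) whenever $t>1+2\gamma$. This is the lower bound.

For the upper bound, let $\hat k$ be the exact $(1-\alpha)$-quantile of $\|X\|$ under the null, and pass when $\|X\|\le\hat k$. We use two known facts. The first is the Darling-Erd\H{o}s law \cite{DE}, which says that $\P(\|Z\|\le k)-\e^{-2Tkp(k)}\to0$ uniformly for $k\ge1$. The second is the anti-concentration bound \cite{CCK}
\[
\P\big(\big|\,\|Z\|-x\,\big|\le\epsilon\big)\le4\epsilon\,(\E\|Z\|+1),
\]
in which $\E\|Z\|=O(k^*)$. Put $k=\hat k+T^{-2}$. With Lemma~\ref{lem:coupling}, these facts give
\begin{equation}\label{eq:calib}
k=k^*+o(1/k^*),\qquad \P\big(\|Z\|\le k+k\e^{-k}\big)\le1-\alpha+o(1/k^*).
\end{equation}

Let $d(G)\ge\rho=k^*+\zeta+\epsilon/k^*$ with $\epsilon>0$ fixed. By Lemma~\ref{lem:coupling}, $G$ passes with probability at most $\P(\|Z+h_G\|\le k)+\e^{-cT^2}$. Choose $\tau_0\in[0,T]$ with $|h_G(\tau_0)|\ge\rho-T^{-2}$, and write
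\[
Z(\tau)=Z(\tau_0)\,\e^{-|\tau-\tau_0|}+Z^\perp(\tau),
\]
where $Z^\perp$ is independent of $Z(\tau_0)$. The event $\|Z+h_G\|\le k$ requires $|Z(\tau_0)+h_G(\tau_0)|\le k$. Given $Z(\tau_0)$, it asks that $Z^\perp$ lie in a shifted ball. By Anderson's inequality \cite{Anderson}, a shifted ball is no more likely than the centered one. Hence
\[
\P(\|Z+h_G\|\le k)\le\Phi(k-\rho+T^{-2})\ \P(\|Z^\perp\|\le k).
\]
Outside an event of probability $O(k\e^{-k^2/4})$, we have $|Z|\le k$ on the window $|\tau-\tau_0|\le k$. In that case $|Z-Z^\perp|\le k\e^{-k}$ off the window. So Eq.~(\ref{eq:calib}) gives $\P(\|Z^\perp\|\le k)\le1-\alpha+o(1/k^*)$. Uniformly in $G$, the pass probability is therefore at most
\[
(1-\alpha)\,\Phi\Big(-\zeta-\frac{\epsilon}{k^*}\Big)+o(1/k^*),
\]
which is less than $1-\beta$ for large $N$.
\end{proof}

Replacing $N$ by $N^c$ shifts $k^*$ by $(\ln c+o(1))/k^*$, which gives statement (iii) of the introduction. Part (a) bears on the question of other weights raised in Ref.~\cite{CB}. Whatever the test, a large detection threshold $k+\zeta$ costs at least a fixed multiple of $\theta_0(k)$ per unit of time $\tau$. The exponent computed there for one particular test thus constrains all of them.

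In conclusion, Eq.~(\ref{eq:main}) gives the best possible exponent against monotone alternatives, and Eq.~(\ref{eq:final}) shows how little room is left at a fixed level. Two questions remain open. For alternatives that are not monotone, we have shown only that the optimal exponent is at least $\Theta$. At a fixed level, we have located the coefficient of $1/k^*$ between $-(1+2\gamma)$ and $0$, but have not determined it.

\end{document}
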